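# Negative-curvature normal barriers on the moment cones of extended Chebyshev systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriebel showed that the closed cone generated by $(1,t,t^3)$, $t\ge0$, is not a hyperbolicity cone and yet has a negative-curvature normal barrier, with parameter 100. We prove that such a barrier exists on the moment cone of every $C^\infty$ extended Chebyshev system on a compact interval, in every dimension. For monomials with integer exponents on a compact subinterval of $(0,\infty)$, this cone is a hyperbolicity cone exactly when the exponents form an arithmetic progression. The general construction gives no explicit parameter. On the half-line we treat the non-hyperbolic cones generated by $(1,t,\dots,t^{2k-1},t^{2k+1})$. Each has an explicit negative-curvature barrier with parameter $3k+1$, the least possible for a polynomial-logarithmic normal barrier. For Kriebel's cone this replaces 100 by 4.

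## 1 The problem and the results

A normal barrier for a regular convex cone $K$ is a self-concordant barrier satisfying $F(rx)=F(x)-\nu\log r$; the number $\nu$ is its parameter. It has negative curvature if

$$D^3F(x)[h,v,v]\le0\qquad(x\in\operatorname{int}K,\ h\in K,\ v\text{ arbitrary}).\tag{1}$$

This property underlies the long-step and primal–dual estimates of [3, 4], and every regular hyperbolicity cone has such a barrier [5]. Tunçel [1] asked whether any other algebraic cone does. Kriebel [2] answered with $\{(x,y,z)\ge0:xy^2\ge z^3\}$. His certificate runs over the directions $(t^3,1,t)$, so his example is the moment cone of the functions $1,t,t^3$. We ask how far it extends among moment cones.

Let $I=[t_-,t_+]$ with $t_-<t_+$. A finite-dimensional space $U\subset C^\infty(I)$ is an *extended Chebyshev (ET) space* if each nonzero member has fewer than $\dim U$ zeros in $I$, counted with multiplicity. Its *moment cone* $K(U)\subset U^*$ is the convex cone generated by the evaluations $\epsilon_t$, $t\in I$.

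**Theorem 1.** *For every nonzero ET space $U\subset C^\infty(I)$, the cone $K(U)$ has a normal barrier satisfying (1).*

This covers the span of $1,t,\dots,t^{n-1},e^t$, and any span of real powers of $t$ when $I\subset(0,\infty)$. It also covers all sufficiently short arcs of any smooth curve with nonvanishing Wronskian.

For the half-line, fix $k\ge1$ and use coordinates $x_0,\dots,x_{2k-1},x_{2k+1}$. Put

$$A=(x_{i+j})_{0\le i,j<k},\qquad B=(x_{i+j+1})_{0\le i,j<k},\qquad w=(x_k,\dots,x_{2k-1})^T,$$

$$p_k=(\det A)^2\,\bigl(x_{2k+1}-w^TA^{-1}BA^{-1}w\bigr).$$

Then $p_k$ is a form of degree $2k+1$, and $p_1=x_0^2x_3-x_1^3$.

**Theorem 2.** *Let $M_k$ be the closed convex cone generated by $(1,t,\dots,t^{2k-1},t^{2k+1})$, $t\ge0$. Then*

$$F_k=-\log(p_k\det B)$$

*is a normal barrier for $M_k$ with parameter $3k+1$ satisfying (1). Every normal barrier for $M_k$ of the form $-c\log Q$, with $c>0$ and $Q$ a polynomial, has parameter at least $3k+1$.*

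**Theorem 3.** *Let $U$ be spanned by $t^{d_0},\dots,t^{d_n}$ on $I\subset(0,\infty)$, where $d_0<\dots<d_n$ are integers and $n\ge2$. Then $K(U)$ is a hyperbolicity cone if and only if the $d_i$ form an arithmetic progression. No $M_k$ is a hyperbolicity cone.*

The cone $M_1$ and the barrier $25F_1$ are those of [2]. For the space of all polynomials of bounded degree, Theorem 1 follows from the classical Hankel description of the cone. Kummer and Sinn [8] construct further special algebraic curves with hyperbolic secant hypersurfaces. For general Chebyshev systems, Faybusovich [7] computed the universal barrier of the dual cone $K(U)^*$, which does not address (1). Averkov and Scheiderer [9] give semidefinite descriptions of the hulls of monomial curves using auxiliary variables. Our barriers are defined on the cones themselves.

Theorem 1 cannot be obtained by assembling low-dimensional examples. If $\dim U\ge2k+1$, any $k$ points of $I$ form the zero set of a nonnegative member of $U$ (Section 2). By Saunderson [10, Theorem 1.4], $K(U)$ is then not a linear image of a linear section of a finite product of closed convex cones of dimension at most $k$. In particular, from dimension seven on, no such representation by three-dimensional power cones exists.

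## 2 Geometry and normality

Once (1) is known, self-concordance reduces to a boundary condition. The last step of the next proof is the argument of [3, Proposition 3.2].

**Lemma 4.** *Let $F\in C^3(\operatorname{int}K)$ be logarithmically homogeneous and satisfy (1). If $e^{-F}$ extends to a locally Lipschitz function on $K$ that vanishes on $\partial K$, then $F$ is a normal barrier.*

*Proof.* Homogeneity gives $D^3F(x)[x,v,v]=-2D^2F(x)[v,v]$, so $F$ is convex. Suppose $y=x-v\in\partial K$, and put $f(r)=F(y+rv)$ for $0<r\le1$. Then

$$(r^2f''(r))'=-r\,D^3F(y+rv)[y,v,v]\ge0 .$$

Hence $f''(r)\le f''(1)/r^2$ and $f(r)\le-f''(1)\log r+O(1)$. The hypothesis gives $f(r)\ge-\log r-O(1)$. Therefore $D^2F(x)[v,v]\ge1$.

It follows that $x\pm h\in K$ whenever $D^2F(x)[h,h]<1$. Since $K$ is pointed, the Hessian is positive definite. Applying (1) to $x\pm h$ gives $|D^3F(x)[h,v,v]|\le2D^2F(x)[v,v]$ for all $v$. Scaling $h$ yields self-concordance. ∎

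**Representing measures.** Extend a basis of each ET space smoothly to $\mathbb R$. By compactness and Rolle's theorem, the space remains ET on a slightly larger interval. The cone $K(U)$ is regular. The *index* of a positive atomic measure on $I$ counts interior atoms as $1$ and endpoint atoms as $1/2$. We use two classical facts [6, Chapter II].

- A point of $K(U)$ lies on the boundary exactly when it has a representing measure of index less than $(\dim U)/2$.
- If $\dim U=2k$, each interior point has a unique representing measure $\mu=\sum_{j=1}^km_j\epsilon_{\xi_j}$ with $k$ atoms, and these lie in the interior of $I$.

We call $\mu$ the *Gauss measure* and $\pi(s)=\prod_j(s-\xi_j)$ its *node polynomial*. The values and first derivatives at the nodes are independent functionals on $U$, so $\mu$ depends smoothly on the point. Restriction to a subspace of $U$ preserves evaluations and maps interior points to interior points.

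**Uniformity.** We need estimates that survive collisions of nodes. Consider functions of real variables in a fixed compact interval and of the coefficients of some monic polynomials of fixed degrees. Call such a function *tame* if it is smooth near the compact set where all roots of these polynomials lie in $I$, multiple roots included. Each derivative of a tame function is bounded on that set. A polynomial is tame if its coefficients are.

Mather's division theorem [11] says that a smooth function can be divided by a monic polynomial whose coefficients are smooth in parameters, with quotient and remainder smooth in all variables. Thus division preserves tameness. Suppose $V$ is ET on $J$ and $Q$ is a tame monic polynomial of degree $\dim V$ with all roots in $J$. Taking remainders is then an isomorphism $V\to\mathbb R[s]/(Q)$ with tame inverse. So every tame function has a tame *interpolant in $V$ modulo $Q$*.

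**Gaps.** A *step* is a pair $V\subset W=V\oplus\mathbb Ru$ of ET spaces on $I$ with $\dim V=2k\ge0$. For each monic $\pi$ of degree $k$ with roots in $I$, exactly one $P_\pi\in u+V$ is divisible by $\pi^2$. The quotient has no zero in $I$, because $W$ is ET. By connectedness, after possibly changing the sign of $u$,

$$P_\pi(t)=\phi^2,\qquad\phi=\pi(t)\,\eta(t,\pi)\qquad(t\in I),$$

with $\eta$ tame and positive. The *gap* of the step is $\delta(x)=\min_\pi x(P_\pi)$. It is concave, positively homogeneous and Lipschitz. It is positive on $\operatorname{int}K(W)$, and it vanishes at points represented by at most $k$ atoms.

From now on $x$ is an interior point, and $\mu,\pi$ are the Gauss measure and node polynomial of $x|_V$. For any competitor $\pi_1$ we have $P_{\pi_1}-P_\pi\in V$, so $x(P_{\pi_1})-x(P_\pi)=\mu(P_{\pi_1})\ge0$. Hence $\delta$ is smooth at $x$, and

$$\delta=x(P_\pi)=x(u)-\mu(u),\qquad D\delta(x)[\epsilon_t]=\phi^2.\tag{2}$$

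Fix $t$ and a direction $v$. Dots denote derivatives along the line $x+rv$. Write $T_G=-D^3G(x)[\epsilon_t,v,v]$. By linearity in $h$, condition (1) means that $T_G\ge0$ for all $x,v,t$. Differentiating $\phi^2/\delta$ twice gives

$$T_{-\log\delta}=2\delta\bigl((\phi/\delta)^{\boldsymbol\cdot}\bigr)^2+\frac{\phi^2}{\delta^2}|\ddot\delta|+\frac{2\phi\ddot\phi}{\delta}.\tag{3}$$

Only the last term can be negative.

**Kernel identities.** Let $k\ge1$, let $\|f\|^2=\mu(f^2)$, and let $\mathcal P$ be the polynomials in $s$ of degree less than $k$. Define $\sigma\in\mathcal P$ by $\sigma(\xi_j)=1/(m_j\pi'(\xi_j))$. By Lagrange interpolation, $\mu(\sigma f)$ is the coefficient of $s^{k-1}$ in the remainder of $f$ modulo $\pi$. Likewise the Christoffel–Darboux kernel

$$C_t(s)=\frac{\pi(t)\sigma(s)-\sigma(t)\pi(s)}{t-s}\tag{4}$$

satisfies $\mu(fC_t)=f(t)$ for $f\in\mathcal P$ and all real $t$. Its coefficient of $s^{k-1}$ is $\sigma(t)$.

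In expressions such as $\dot\mu(f)$, only the measure is differentiated. On $V$ we have $\dot\mu=v$ and $\ddot\mu=0$. For smooth $f$, differentiating $\mu(\pi f)=0$ once and $\mu(\pi^2f)=0$ twice gives

$$\dot\mu(\pi f)=-\mu(\dot\pi f),\qquad\ddot\mu(\pi^2f)=2\mu(\dot\pi^2f).\tag{5}$$

Also $\mu(\ddot\pi f)=-2\dot\mu(\dot\pi f)-\ddot\mu(\pi f)$. Take $f=C_t$, and use $\dot\mu(gC_t)=-\mu(g\dot C_t)$ for $g\in\mathcal P$. This gives

$$\ddot\pi(t)=2\mu(\dot\pi\dot C_t)-\ddot\mu(\pi C_t).\tag{6}$$

From (2) and (5), and from (4), respectively,

$$|\ddot\delta|=\ddot\mu(P_\pi)=2\mu(\eta^2\dot\pi^2),\tag{7}$$

$$(\pi(t)\sigma)^{\boldsymbol\cdot}=(t-s)\dot C_t+\sigma(t)\dot\pi\quad\text{at the nodes }s=\xi_j.\tag{8}$$

## 3 The negative-curvature estimate

We show that the last term of (3) is absorbed by the gaps of smaller steps. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the spaces and on fixed auxiliary points, but never on $x$, $v$ or $t\in I$.

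Let $|f|_\infty$ be the largest modulus of a coefficient of the polynomial $f$. Put

$$\Delta=\|\sigma\|^{-2},\qquad R(t)=|\sigma(t)|+|\pi(t)|/\Delta .$$

The polynomial $\Delta\sigma$ is the monic orthogonal polynomial of degree $k-1$ for $\mu$, so its roots lie in $I$. Hence $|\sigma|_\infty\asymp1/\Delta$. By (4) and the inequality $f(z)^2\le\|f\|^2C_z(z)$, for $z$ in a fixed bounded set,

$$|C_z|_\infty\lesssim R(z)\lesssim1/\Delta,\qquad|f|_\infty\lesssim\|f\|/\sqrt\Delta\quad(f\in\mathcal P).\tag{9}$$

Define nonnegative quantities $N_V$ and $E_\delta$ by

$$N_V=\|\dot C_t\|+R(t)\|\dot\pi\|,\qquad E_\delta^2=\delta\bigl((\phi/\delta)^{\boldsymbol\cdot}\bigr)^2+\frac{\phi^2}{\delta^2}|\ddot\delta| .$$

The first depends only on $V$, and not on $W$. When $k=0$, set $\mu=0$, $\pi=1$, $\sigma=C_t=0$, $\Delta=\infty$ and $N_V=0$.

**Lemma 5.** *For every step, $\|(\pi(t)\sigma)^{\boldsymbol\cdot}\|\lesssim N_V$, and there is a constant $c$ such that*

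$$T_{-\log\delta}\ge\tfrac12E_\delta^2-cN_V^2.\tag{10}$$

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. The first assertion follows from (8). By (3) and (7), the second follows once we prove $|\ddot\phi|\lesssim N_V\|\dot\pi\|$.

Let $\lambda$ be the differential of $\eta(t,\pi)$ with respect to $\pi$, a linear functional on $\mathcal P$. Then

$$\ddot\phi=\eta\,\ddot\pi(t)+\bigl[2\dot\pi(t)\lambda(\dot\pi)+\pi(t)\lambda(\ddot\pi)\bigr]+\pi(t)\,O(|\dot\pi|_\infty^2).$$

The last term has the required size by (9).

Each monomial differs from its interpolant in $V$ modulo $\pi^2$ by a tame multiple of $\pi^2$. So (5) and (9) give $|\ddot\mu(\pi C_z)|\lesssim R(z)\|\dot\pi\|^2$. Together with (6), this bounds the first term.

For the bracket, write $\lambda$ as a combination, with bounded coefficients, of evaluations at $k$ fixed points $z\notin I$. For each of them, (6) gives

$$2\dot\pi(t)\dot\pi(z)+\pi(t)\ddot\pi(z)=2\mu\bigl(\dot\pi\,(\pi(t)C_z)^{\boldsymbol\cdot}\bigr)-\pi(t)\ddot\mu(\pi C_z).$$

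The final term here is $O(|\pi(t)|\,\|\dot\pi\|^2/\Delta)$, which has the required size. At the nodes, (4) gives

$$(z-s)(\pi(t)C_z)^{\boldsymbol\cdot}=\pi(z)(\pi(t)\sigma)^{\boldsymbol\cdot}+\pi(t)\bigl(\dot\pi(z)\sigma-\sigma(z)\dot\pi\bigr).$$

The right side has norm $O(N_V)$ by (8) and (9), and $|z-s|$ is bounded below. ∎

Now let $V$ be an ET space of dimension $2k\ge2$. Choose $\tilde a<a<t_-$ and $b>t_+$ so that $V$ is ET on $J=[\tilde a,b]$. A subscript on $V$ denotes the subspace vanishing at the indicated points.

Both $V_{ab}\subset V_b$ and $V_{ab}\subset V_a$ are steps. Let $\alpha$ and $\beta$ be their gaps, normalized by $u(a)=1$ and $u(b)=1$ respectively. These signs are correct because the functions $P_\pi$ of these steps already have $2k-1$ prescribed zeros in $J$, and so have no others. Hats denote the Gauss data of $x|_{V_{ab}}$. Tildes denote the gaps and Gauss data obtained with $\tilde a$ in place of $a$.

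**Lemma 6.** *We have $N_V\lesssim S$, where*

$$S=N_{V_{ab}}+E_\alpha+E_\beta+N_{V_{\tilde ab}}+E_{\tilde\alpha}+E_{\tilde\beta}.$$

*Proof.* **(a) Relations between the Gauss measures.** The space $V$ is spanned by $V_{ab}$ and the two functions $P_{\hat\pi}$ belonging to $\alpha$ and $\beta$. Testing on these gives

$$x=\mu=\hat\mu+\alpha\epsilon_a+\beta\epsilon_b=\tilde\mu+\tilde\alpha\epsilon_{\tilde a}+\tilde\beta\epsilon_b\quad\text{on }V.\tag{11}$$

Let $Q$ be a tame monic polynomial of degree $2k+1$ with all roots in $J$, one of them $a$. Let $\langle f,\chi\rangle_Q$ be the top coefficient, that of $s^{2k}$, in the remainder of $f\chi$ modulo $Q$. This pairing is nondegenerate on $\mathbb R[s]/(Q)$, in which $V$ is a hyperplane. So, up to scale, exactly one nonzero $\chi$ of degree at most $2k$ annihilates $V$.

It shares no root $y$ with $Q$. Otherwise $\chi/(s-y)$ would annihilate $V$ in the pairing for $Q/(s-y)$, although $V$ maps onto that quotient ring. With the normalization $\chi(a)=1$, both $\chi$ and its inverse modulo $Q$ are therefore tame.

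Any $2k$ distinct evaluations in $J$ are independent on $V$. Thus a nonzero signed measure that is supported on the roots of $Q$ and annihilates $V$ has $2k+1$ distinct atoms. It is then a multiple of

$$f\mapsto\langle f,\chi\rangle_Q=\sum_{Q(y)=0}f(y)\chi(y)/Q'(y).$$

Apply this to $\mu-\hat\mu-\alpha\epsilon_a-\beta\epsilon_b$, with $Q=\pi\hat\pi\,(s-a)(s-b)$. The mass at $y$ is $-\alpha Q'(a)\chi(y)/Q'(y)$. At $y=b$ this shows $\beta\asymp\alpha$. Put

$$\rho=-(s-a)(s-b)\chi^{-1}/Q'(a).$$

This tame polynomial has a tame inverse modulo $\pi\hat\pi$. The masses at the nodes say that $\alpha\sigma\equiv\rho\hat\pi$ modulo $\pi$ and $\alpha\hat\sigma\equiv-\rho\pi$ modulo $\hat\pi$. Hence there are tame polynomials $q,\hat q,q_1,q_2$ with

$$\alpha\sigma=\rho\hat\pi+q\pi,\qquad\alpha\hat\sigma=-\rho\pi+\hat q\hat\pi,\qquad\pi=q_1\hat\pi+q_2\,\alpha\hat\sigma.\tag{12}$$

In particular $\alpha\sigma$ and $\alpha\hat\sigma$ have bounded coefficients. The monic polynomial $\hat\pi$ is the remainder of $\rho^{-1}\alpha\sigma$ modulo $\pi$, so $|\alpha\sigma|_\infty\gtrsim1$. Consequently

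$$\alpha\asymp\beta\asymp\Delta\lesssim\hat\Delta,\tag{13}$$

and likewise with tildes.

The same formula for the signed measure gives $|\mu(f)-\hat\mu(f)|\lesssim\alpha|f|_\infty$ for polynomials of bounded degree. Write $\|f\|_{\hat\mu}^2=\hat\mu(f^2)$. Using (9) for both measures, and (13), we obtain

$$\|\hat\pi\|+\|\pi\|_{\hat\mu}\lesssim\sqrt\alpha,\qquad\|f\|_{\hat\mu}\lesssim\|f\|\ \ (f\in\mathcal P),\qquad\|f\|_{\hat\mu}\asymp\|f\|\ \ (\deg f<k-1).\tag{14}$$

We use the last equivalence below without further comment.

Now apply the formula to the difference of the last two measures in (11), with $Q=\hat\pi\tilde\pi\,(s-a)(s-\tilde a)(s-b)$. The masses at the roots of $\hat\pi$ show that $\alpha\hat\sigma$ is a combination of $\hat\pi$ and $\tilde\pi$ with tame polynomial coefficients. Put $\psi=\hat\pi(t)/\alpha$ and $\tilde\psi=\tilde\pi(t)/\tilde\alpha$. With (12) and (13), this gives

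$$R(t)+|\hat\sigma(t)|\lesssim|\psi|+|\tilde\psi|.\tag{15}$$

**(b) Quantities controlled by $S$.** We claim

$$|\psi|\,\|\dot{\hat\pi}\|+\sqrt\alpha\,|\dot\psi|+\sqrt\alpha\,|\psi|\,|(\beta/\alpha)^{\boldsymbol\cdot}|+|\psi|\,\|(\alpha\hat\sigma)^{\boldsymbol\cdot}\|\lesssim S.\tag{16}$$

The first term is $O(E_\alpha)$ by (7). For the step of $\alpha$ we have $\phi/\alpha=\psi\eta$ and $|\dot\eta|\lesssim\|\dot{\hat\pi}\|/\sqrt\alpha$. So the second term is also $O(E_\alpha)$. In the same way $\sqrt\alpha\,|(\hat\pi(t)/\beta)^{\boldsymbol\cdot}|\lesssim E_\beta$, and differentiating $\psi=(\hat\pi(t)/\beta)(\beta/\alpha)$ bounds the third term. For the fourth, write

$$\psi\,(\alpha\hat\sigma)^{\boldsymbol\cdot}=(\hat\pi(t)\hat\sigma)^{\boldsymbol\cdot}-\dot\psi\,\alpha\hat\sigma .$$

Lemma 5 bounds the first summand by $O(N_{V_{ab}})$, and $\|\alpha\hat\sigma\|\lesssim\sqrt\alpha$ by (13). This proves (16).

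**(c) The node polynomial.** Let $\pi g\in V$ be the interpolant of $\pi\dot\pi$ modulo $\pi^2$. Then $g=\dot\pi+\pi g_0$. Both $g$ and $g_0$ are combinations of tame functions with coefficients $O(|\dot\pi|_\infty)=O(\|\dot\pi\|/\sqrt\alpha)$. By (14), $\|g\|_{\hat\mu}\lesssim\|\dot\pi\|$.

Divide (11) by $\alpha$, differentiate, and evaluate at $\pi g$. Since $x(\pi g)=0$, identity (5) gives

$$-\|\dot\pi\|^2=v(\pi g)=L(\pi g)+\alpha\,(\beta/\alpha)^{\boldsymbol\cdot}\,\pi(b)g(b),\qquad L=\alpha\,(\hat\mu/\alpha)^{\boldsymbol\cdot}.$$

Split $\pi g=\hat\pi q_1g+\alpha\hat\sigma q_2g$ by (12). First, (5) gives

$$L(\hat\pi q_1g)=-\hat\mu(\dot{\hat\pi}q_1g).$$

Next, hold the function $q_2g$ fixed. The number $(\hat\mu/\alpha)(\alpha\hat\sigma q_2g)$ is the top coefficient of its remainder modulo $\hat\pi$. By tameness, its derivative is $O(|\dot{\hat\pi}|_\infty|\dot\pi|_\infty)$. The product rule therefore gives

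$$L(\alpha\hat\sigma q_2g)=-\hat\mu\bigl((\alpha\hat\sigma)^{\boldsymbol\cdot}q_2g\bigr)+O(\|\dot{\hat\pi}\|\,\|\dot\pi\|).$$

By Cauchy–Schwarz, the last three displays imply

$$\|\dot\pi\|\lesssim\|\dot{\hat\pi}\|+\|(\alpha\hat\sigma)^{\boldsymbol\cdot}\|+\sqrt\alpha\,|(\beta/\alpha)^{\boldsymbol\cdot}|.$$

So $|\psi|\,\|\dot\pi\|\lesssim S$ by (16). The same argument with $\tilde a$ gives $|\tilde\psi|\,\|\dot\pi\|\lesssim S$. By (15),

$$\bigl(R(t)+|\hat\sigma(t)|+|\psi|\bigr)\|\dot\pi\|\lesssim S.\tag{17}$$

**(d) The kernel.** Substituting (12) into (4) for both kernels gives

$$\begin{aligned}\alpha(t-s)(C_t-\hat C_t)(s)={}&(\rho(s)-\rho(t))\bigl(\pi(t)\hat\pi(s)+\hat\pi(t)\pi(s)\bigr)\\&+(q(s)-q(t))\pi(t)\pi(s)-(\hat q(s)-\hat q(t))\hat\pi(t)\hat\pi(s).\end{aligned}$$

Divide by $\alpha(t-s)$ and eliminate $\pi(t)$ with the last identity of (12). The result is

$$C_t=\hat C_t+\psi\,(r_1\hat\pi+r_2\pi)+\hat\sigma(t)\,(r_3\hat\pi+r_4\pi),$$

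where the $r_i$ are tame in $(s,t,\pi,\hat\pi)$.

Differentiate and take norms. We have $\|\pi\|=0$, $\|\hat\pi\|\lesssim\sqrt\alpha$ and $|\dot r_i|\lesssim(\|\dot\pi\|+\|\dot{\hat\pi}\|)/\sqrt\alpha$. Hence

$$\|\dot C_t\|\lesssim\|\dot{\hat C}_t\|+\sqrt\alpha\bigl(|\dot\psi|+|\dot{\hat\sigma}(t)|\bigr)+\bigl(|\psi|+|\hat\sigma(t)|\bigr)\bigl(\|\dot\pi\|+\|\dot{\hat\pi}\|\bigr).$$

Since $\hat\sigma(t)$ is a coefficient of $\hat C_t$, (9) gives $\sqrt\alpha\,|\dot{\hat\sigma}(t)|\lesssim\|\dot{\hat C}_t\|$. Every term is now $O(S)$, by (16), (17) and the definition of $N_{V_{ab}}$. Together with (17), this proves the lemma. ∎

*Proof of Theorem 1.* Call $-\sum_ic_i\log\delta_i$ a *gap sum* if it is finite, the $\delta_i$ are gaps, and all $c_i\ge1$. We claim that every even-dimensional ET space $V$ has a gap sum $G_V$, formed from steps inside $V$, with $T_{G_V}\ge N_V^2$. For $V=0$ take the empty sum.

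Suppose the claim holds for $V$. For any step $V\subset W$ and large $M$, inequality (10) shows that

$$F_W=-\log\delta+MG_V\quad\text{satisfies}\quad T_{F_W}\ge\tfrac12E_\delta^2+N_V^2.\tag{18}$$

For a space of dimension two greater, add the functions (18) for the four steps in Lemma 6 and multiply by a large constant. This proves the claim by induction.

Every ET space $W$ of dimension $2k+1$ is the top of a step $W_b\subset W$, with $b$ just outside $I$. So $W$ has a gap sum $F_W$ satisfying (1), one of whose gaps vanishes at all points represented by at most $k$ atoms.

Finally let $U$ be given. Among $1$, $t-t_-$, $t_+-t$ and $(t-t_-)(t_+-t)$, take those $\omega$ for which $\dim U-\deg\omega$ is a positive odd number $2k_\omega+1$. The space $W_\omega=\{f\in C^\infty(I):\omega f\in U\}$ is ET of that dimension. The linear map $x\mapsto x(\omega\,\cdot)$ is onto $W_\omega^*$ and sends $\epsilon_t$ to $\omega(t)\epsilon_t$. Hence

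$$F(x)=\sum_\omega F_{W_\omega}\bigl(x(\omega\,\cdot)\bigr)$$

is smooth on $\operatorname{int}K(U)$, is logarithmically homogeneous, and satisfies (1).

Consider a boundary point and its measure of index less than $(\dim U)/2$. If $\dim U=2k+1$, the measure has at most $k$ atoms, or $k+1$ atoms including both endpoints. If $\dim U=2k+2$, it has at most $k$ atoms, or $k+1$ atoms including an endpoint. In each case some admissible $\omega$ leaves at most $k_\omega$ atoms. Thus $e^{-F}$, which is locally Lipschitz on $K(U)$, vanishes on the boundary. Lemma 4 completes the proof. ∎

## 4 An explicit certificate on the half-line

We prove Theorem 2. Let $V$ be the polynomials of degree less than $2k$, and let $u=s^{2k+1}$. By classical Gaussian quadrature, $A,B\succ0$ exactly when $x|_V$ is represented by a measure $\mu$ with $k$ distinct positive nodes. With $\Sigma=2\sum_j\xi_j$, we have

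$$P_\pi=\pi^2\,(s+\Sigma),\qquad\eta=\sqrt{t+\Sigma}.$$

Identities (2)–(8) do not use compactness and remain valid.

The coefficient vector of $s^k-\pi$ is $A^{-1}w$. Hence $\mu(s^{2k+1})=w^TA^{-1}BA^{-1}w$, and

$$F_k=-\log\delta+G,\qquad G=-2\log\det A-\log\det B.$$

The cone $M_k$ lies in the nonnegative orthant and contains the last coordinate vector $e_\infty$. Its interior is $\{A,B\succ0,\ \delta>0\}$. Indeed, these inequalities are necessary at interior points, and they define an open set of points $\mu+\delta e_\infty\in M_k$. Since $0<\delta\le x_{2k+1}$ there, $p_k\det B$ vanishes on the boundary. By Lemma 4, it remains to show that $T_{F_k}\ge0$ for $t>0$.

**The Hankel terms.** Put $\zeta=-C_t(0)/\pi(0)$. The reproducing kernel of the measure $s\mu$ on $\mathcal P$ is $C^+_t=(C_t+\zeta\pi)/s$. Set $X=\dot C_t$ and $Y=X+\zeta\dot\pi$, so that $s\dot C^+_t=Y$ at the nodes. Differentiating $A^{-1}$ and $B^{-1}$ twice gives

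$$T_G=4\mu(X^2)+2t\,\mu(Y^2/s).\tag{19}$$

Away from the nodes, partial fractions give $\sigma(z)/\pi(z)=\mu(\sigma^2/(z-s))$. Hence

$$t\zeta=\sigma(t)+\pi(t)\mu(\sigma^2/s),\qquad\zeta=\pi(t)\,\mu\Bigl(\frac{\sigma^2}{s(t-s)}\Bigr)\ \text{ if }\pi(t)\ne0.\tag{20}$$

**The gap term.** Here $\pi C_t\in V$, so (6) reads $\ddot\pi(t)=2\mu(\dot\pi X)$. Comparing coefficients of $t^{k-1}$ gives $\ddot\Sigma=-4\mu(\dot\pi\dot\sigma)$. Also $\dot\Sigma=-2\mu(\dot\pi\sigma)$. Using (8), we obtain

$$\eta\ddot\phi=2\mu\bigl((s+\Sigma)\dot\pi X\bigr)-2\sigma(t)\|\dot\pi\|^2-\frac{\pi(t)\,\mu(\sigma\dot\pi)^2}{t+\Sigma}.\tag{21}$$

Rescaling the half-line is an automorphism of $M_k$ that changes $F_k$ by a constant. So we may assume $\Sigma=1$ at the base point. All nodes then lie in $(0,\frac12]$.

Let $\tau=\min(t,\sqrt{t/2})$. We claim that

$$\pi(t)\sigma(t)+\frac{\pi(t)^2\|\sigma\|^2}{2(1+t)}\le\tau\zeta\,\pi(t),\tag{22}$$

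$$\tfrac12(1+s+\tau)^2+\tau^2s/t\le\theta:=(1+t)(1+s)\qquad(0<s\le\tfrac12).\tag{23}$$

For $t\le\frac12$ we have $\tau=t$. Then (22) follows from the first identity in (20), and (23) reduces to $s+t\le1$.

For $t>\frac12$, the partial fraction formulas reduce (22) to

$$s\Bigl(1+\frac{t-s}{2(1+t)}\Bigr)\le\tau\qquad(0<s\le\tfrac12).$$

The left side increases with $s$. At $s=\frac12$ it equals $\frac12+\frac{t-1/2}{4(1+t)}$, which is at most $\frac12+\frac{t-1/2}{1+\sqrt{2t}}=\tau$. For (23), substitute $t=2\tau^2$. The inequality holds at $\tau=\frac12$, and for $\tau\ge\frac12$ the $\tau$-derivatives of its two sides satisfy $1+s+\tau\le4\tau(1+s)$.

**Completing the square.** Put $Z=(1+s)X-\tau\zeta\dot\pi=(1+s+\tau)X-\tau Y$. Equations (21) and (22), with Cauchy–Schwarz, give $\phi\ddot\phi\ge2\pi(t)\mu(\dot\pi Z)$. By (23), $Z^2\le\theta\,(2X^2+tY^2/s)$ at every node. Inserting these bounds and (7) into (3) and (19) yields

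$$T_{F_k}\ \ge\ 2\,\mu\!\left(\frac1\theta\Bigl(\frac{\theta\,\pi(t)\,\dot\pi}{\delta}+Z\Bigr)^{2}\right)\ \ge\ 0 .$$

The parameter is $\deg(p_k\det B)=3k+1$.

**The lower bound.** The generic Hankel determinant $\det A$ is irreducible, by induction on $k$. For $k\ge2$ it is linear in $x_{2k-2}$, with the preceding Hankel determinant as coefficient. That coefficient does not divide it, as one sees by taking $x_{k-1}=1$ and all other entries zero. So $\det B$ is irreducible too.

The form $p_k$ is linear in $x_{2k+1}$ with coefficient $(\det A)^2$. Take the moments of a positive measure with $k-1$ atoms and node polynomial $\kappa$, and add $1$ to $x_{2k-1}$. Identify $\kappa$ with its coefficient vector. Then $\det A=0$, $\operatorname{adj}A=m\kappa\kappa^T$ with $m\ne0$, and $w^T\kappa=\kappa^TB\kappa=1$. So $p_k=-m^2\ne0$ at this point. By Gauss's lemma, $p_k$ is irreducible.

Both forms vanish on $2k$-dimensional patches of $\partial M_k$. For $p_k$, take the points with $k$ positive nodes. For $\det B$, take the positive combinations of $\epsilon_0$, $e_\infty$ and $k-1$ further evaluations. Each patch is Zariski dense in its hypersurface.

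Let $-c\log Q$ be a normal barrier. Along a segment entering the interior from a boundary point at $r=0$, self-concordance makes its second derivative at least $r^{-2}$. Thus $Q^c=O(r)$. Write $Q=p_k^i(\det B)^jQ_0$ with $Q_0$ coprime to both forms. Generic segments from the two patches give $ci\ge1$ and $cj\ge1$. The parameter $c\deg Q$ is therefore at least $3k+1$. ∎

## 5 Excluding hyperbolicity polynomials

We prove Theorem 3. Dividing by $t^{d_0}$, and taking a positive power of $t$ as the new variable, leaves the cone unchanged. So assume $d_0=0$ and $\gcd(d_1,\dots,d_n)=1$, and put $d=d_n$. The exponents form an arithmetic progression exactly when $d=n$. In that case the cone is described by two Hankel matrix inequalities [6, Chapter IV], so it is a hyperbolicity cone.

Let $d>n$, and suppose the cone $K$ is the closed hyperbolicity cone of a form $H$. Then $H$ vanishes on $\partial K$. By Gårding's theorem [13], $H$ is hyperbolic in every interior direction. Hence

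$$H(y+ie)\ne0\qquad(y\in\mathbb R^{n+1},\ e\in\operatorname{int}K).\tag{24}$$

Write $n=2k+\iota$ with $\iota\in\{0,1\}$, and put $\gamma(z)=(z^{d_0},\dots,z^{d_n})$. The points

$$\iota\,c_0\gamma(t_-)+\sum_{j=1}^kc_j\gamma(z_j)\tag{25}$$

lie on $\partial K$ when $c_j>0$ and $z_j\in I$. So $H$ vanishes at them for all complex $c_j$ and $z_j$.

Fix $t_0\in\operatorname{int}I$. We choose $f\in U$ of degree $d$ with a simple root at $t_0$ and at least $2k$ nonreal roots.

- If $\iota=0$, take $f=t^d-t_0^d$. It has $d-1$ nonreal roots for odd $d$, and $d-2$ for even $d$.
- If $\iota=1$, choose an exponent $m$ with $0<m<d$, odd if $d$ is even. Take $f=t^d-ct^m+c'$ vanishing at $t_-$ and $t_0$. By Descartes' rule, $c,c'>0$ and these two roots are simple. The same rule shows that there are $d-2$ nonreal roots for even $d$, and $d-3$ for odd $d$.

In each case the count is even and, because $d>n$, at least $2k$.

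The map $z\mapsto[\gamma(z)]$ is injective, and its image is dense in an irreducible curve spanning $\mathbb P^n$. For such a curve, the general position theorem [12, Chapter III, §1] says that any $n$ distinct points of a general hyperplane section are linearly independent. Perturb the real coefficients of $f$ slightly, so that its roots are simple and its hyperplane $f^\perp$ has this property. If $\iota=1$, rescale the variable slightly to restore the root $t_-$; this preserves independence.

Choose roots $z_1,\dots,z_k$ in the upper half-plane. The real and imaginary parts of the $\gamma(z_j)$, together with $\gamma(t_-)$ if $\iota=1$, span the real hyperplane $f^\perp$. Since $f$ changes sign inside $I$, this hyperplane contains some $e\in\operatorname{int}K$. Thus $e$ is the imaginary part of a point (25), contradicting (24).

For $M_k$, the points with $k$ positive nodes lie on the boundary by Section 4. The same argument applies with $\iota=0$ and $d=2k+1$. ∎

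## Verification, attribution, and research status

All arguments above are analytic, and none relies on a computer calculation. As a check, for $k=1$ identity (21) agrees with direct differentiation of $(t-\xi)\sqrt{t+2\xi}$.

Gauss measures and their extremal property are classical [6]. The gaps are the quantities from which canonical moments are formed [14]. Repairing the curvature of a boundary term with a barrier in fewer variables generalizes the role of $-\log z$ in [2]. Testing hyperbolicity of a secant variety by nonreal points of hyperplane sections, as in Section 5, is the idea of Kummer and Sinn [8, Section 4]. We know of no earlier proof of Theorem 1.

Three limits should be noted. The parameter in Theorem 1 depends on $U$ and $I$ through compactness arguments. On the half-line, only the cones $M_k$ are treated. The value $3k+1$ is proved optimal only among polynomial-logarithmic barriers.

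**AI and review disclosure.** An AI system produced this paper. It has been neither refereed nor formally verified.
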